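\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\sD}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gain}{gain}

\title{Exponential lower bounds for variational inference\\ via polyhedral sets of transport maps from a Gaussian}
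\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyhedral sets of optimal transport maps of polynomial size suffice for mean-field variational inference. We ask how large such a set, fixed before the target is seen, must be in order to do better than mean field. For every Gaussian reference measure on $\R^d$ and every set described by at most $e^{cd}$ linear inequalities, we construct a strongly log-concave target of condition number at most $3$ for which the KL error is $\Omega(d)$. For the standard Gaussian reference, we show that (1) the size needed to approximate all such targets to a small constant Wasserstein error per coordinate is $e^{\Theta(d)}$, and (2) for random targets with interactions of a fixed order $p\ge2$, the best set with $N$ inequalities, $d^{O(1)}\le N\le e^d$, removes a fraction $(\log N/d)^{(p-1)/2}$ of the mean-field error, up to powers of $\log\log N$.
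\end{abstract}

\section{Introduction}

This paper studies the expressive power of polyhedral sets of transport maps. Our motivation is variational inference (VI), in which a target $\pi\propto\exp(-V)$ on $\R^d$ is replaced by the minimizer of $\kl{\cdot}{\pi}$ over a tractable family.

\citet{JCP} proposed families of the form $\cK_\sharp\rho$, where $\rho$ is a reference measure and $\cK$ is a set of optimal transport maps cut out of a finite-dimensional space by linear inequalities. Taking $\rho$ to be the standard Gaussian $\gamma$, they showed that one such set, of polynomial size, approximates the best product approximation to every well-conditioned target. Their maps are \emph{compatible}, which makes $\cK_\sharp\rho$ geodesically convex. They also observed that compatibility can be dropped (see their Section 4.3): for log-concave $\pi$, the problem
\begin{align}\label{eq:vi}
\inf_{T\in\cK}\ \kl{T_\sharp\rho}{\pi}
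\end{align}
is convex for any convex set $\cK$ of optimal transport maps.

One might therefore hope that a richer dictionary would capture the dependence between coordinates that mean-field VI ignores. Counting dimensions does not rule this out. The optimal map from $\gamma$ to a well-conditioned target is Lipschitz, so its Hermite expansion up to degree $k$, which has $d^{O(k)}$ coefficients, has squared $L^2$ error $O(d/k)$. We show that the obstruction lies elsewhere, in the number of inequalities needed to keep the maps monotone.

\subsection*{Main contributions}

The \emph{size} of $\cK$ is its number of inequalities. The dictionary, the equality constraints, and the auxiliary variables are unrestricted. As in \citet{JCP}, the set may depend on the dimension and on the curvature bounds, but not otherwise on the target.

\paragraph*{An exponential barrier.}
For every Gaussian reference and every set of size at most $e^{cd}$, there is a target with $\frac12I\preceq\nabla^2V\preceq\frac32I$ for which \eqref{eq:vi} is $\Omega(d)$, and is at least $99\%$ of the mean-field error (Theorem~\ref{thm:lower}). The same holds for increasing triangular maps from $\gamma$. For optimal maps from $\gamma$, the lower bound also holds in the Wasserstein distance, and there we match it with a set of size $e^{O(d)}$ (Theorem~\ref{thm:upper}).

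The hard targets cannot all be Gaussian. With a suitable anisotropic reference, $d^2$ linear maps generate every centered well-conditioned Gaussian exactly (Proposition~\ref{prop:aniso}).

\paragraph*{The trade-off below the barrier.}
Take $\rho=\gamma$ and a random well-conditioned target with interactions of order $p$. The mean-field error is of order $d$. For $d^{O(1)}\le N\le e^d$, the best set of size $N$ lowers it by
\[
d\,\Bigl(\frac{\log N}{d}\Bigr)^{(p-1)/2},
\]
up to constants depending on $p$ and a factor $(\log\log N)^{p+1}$ (Theorem~\ref{thm:law}). Sets of polynomial size thus gain $\widetilde O(\sqrt d)$ nats on Gaussian targets, $\operatorname{polylog}d$ nats when $p=3$, and $o(1)$ nats when $p\ge4$. The proof uses a positivity property of the heat flow (Proposition~\ref{prop:positive}) which we have not seen elsewhere.

\paragraph*{Organization.}
Section~\ref{sec:background} fixes the model and gives two basic lemmas. Section~\ref{sec:barrier} presents the exponential barrier, and Section~\ref{sec:law} the trade-off. Proofs are in the appendices.

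\subsubsection*{Related work}

The approach of \citet{JCP} has been extended to structured VI \citep{Sheng} and radial VI \citep{Radial}, and combined with accelerated proximal methods \citep{Nylof}. These works approximate the optimizer within a prescribed structural class, whereas we ask about approximating $\pi$ itself. \citet{Werenski} show that convex combinations of one particular family of maps cannot represent all optimal maps. We know of no earlier lower bound on the number of inequalities that holds for arbitrary dictionaries of transport maps.

The closest results concern linear programming approximations of the positive semidefinite cone, which in our language is the cone of \emph{linear} optimal maps. \citet{Fawzi} proved a lower bound of $\exp(c\sqrt d)$ for approximation in every direction, and of $\exp(cd^{1/3})$ for approximation in Gaussian width. \citet{SongParrilo} extended these bounds to small semidefinite blocks. Gaussian width is the notion relevant to well-conditioned targets. For $p=2$, Fawzi's hypercontractive argument gives $(\log N)^{3/2}$ where Proposition~\ref{prop:width} has $(\log N)^{1/2}(\log\log N)^3$. By Proposition~\ref{prop:aniso}, the obstruction for linear maps disappears under a change of reference, while that of Theorem~\ref{thm:lower} does not. For lower bounds in the different setting of constraint satisfaction, see \citet{KMR} and \citet{KothariLin}.

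Like these works, we start from the factorization of \citet{Yannakakis}. Lemma~\ref{lem:onesided} adapts an idea from the gap-Hamming problem \citep{CR,Vidick}: a large subset of Gaussian space cannot be narrow in a random direction. Other borrowed ideas are credited where they are used.

\section{Background on polyhedral sets of transport maps}\label{sec:background}

We write $\gamma=\cN(0,I_d)$ and $X\sim\gamma$. For vectors, $|\cdot|$ is the Euclidean norm. For functions, $\|\cdot\|$ and $\ip{\cdot,\cdot}$ refer to $L^2$ of the standard Gaussian, with the Frobenius norm on matrices. An \emph{optimal map} from $\rho$ is an element of $L^2(\rho;\R^d)$ that is the gradient of a convex function. A map is \emph{increasing triangular} if each $T_i$ depends only on $x_1,\dots,x_i$ and is non-decreasing in $x_i$.

\begin{definition}\label{def:poly}
A \emph{polyhedral set of size $N$} in a vector space is a set
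\[
\cK=\Bigl\{T_0+\textstyle\sum_{j=1}^J\lambda_jT_j\Bigm|\lambda\in K\Bigr\},
\]
where $J$ and the vectors $T_j$ are arbitrary, and $K\subseteq\R^J$ is non-empty and is defined by at most $N$ affine inequalities and any number of affine equations.
\end{definition}

The cone generated by a dictionary $\mathcal M$ has size $|\mathcal M|$, also after adding translations and a tip $\alpha\,\id$. All of the polyhedral sets of \citet{JCP} are covered. We do not require compatibility. This strengthens our lower bounds, but we do not claim that the sets in our upper bounds are compatible.

Our hard targets satisfy the following condition.
\begin{enumerate}[label=$(\mathsf{WC})$]
\item\label{wc} $V(x)=\frac12|x|^2+W(x)$, where $W\in C^2$ and $\|\nabla^2W(x)\|_{\op}\le\frac12$ for all $x$.
\end{enumerate}

The lower bounds use polyhedrality only through the next lemma.

\begin{lemma}[Factorization]\label{lem:factor}
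Let $K$ be as in Definition~\ref{def:poly}. Let $h_\lambda(y)$ be affine in $\lambda$, Borel in $y$, and non-negative for all $\lambda\in K$ and all $y$. Then
\[
h_\lambda(y)=\sum_{r=0}^Na_r(\lambda)\,b_r(y)\qquad(\lambda\in K)
\]
for non-negative Borel functions $a_r,b_r$. If each $h_\lambda$ is only non-negative almost everywhere, the identity holds off a single null set.
\end{lemma}

The second lemma reduces \eqref{eq:vi} to a question about the correlation of $T$ with $\nabla W$. Call $T\in L^2(\gamma;\R^d)$ \emph{admissible} if it is increasing triangular, or if $T=\Sigma^{-1}\nabla\psi$ with $\psi$ convex and $\Sigma$ a positive diagonal matrix.

\begin{lemma}[Linearization]\label{lem:linear}
Let $\pi$ satisfy~\ref{wc}, and set
\[
\Delta=\kl{\gamma}{\pi},\qquad \Phi(T)=\ip{\nabla W,T-\id}+\tfrac14\|T-\id\|^2 .
\]
\begin{enumerate}[label=(\roman*)]
\item If $T$ is admissible, then $\kl{T_\sharp\gamma}{\pi}\ge\Delta+\Phi(T)$.
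\item If $T=\id-s\nabla W$ with $0\le s\le1$, then
\[
\kl{T_\sharp\gamma}{\pi}\le\Delta-s\|\nabla W\|^2+s^2\bigl(\|\nabla W\|^2+\|\nabla^2W\|^2\bigr).
\]
\item If $W$ is not constant, then $\dfrac{\|\nabla W\|^4}{4(\|\nabla W\|^2+\|\nabla^2W\|^2)}\le\Delta\le\|\nabla W\|^2$.
\end{enumerate}
\end{lemma}

\section{An exponential barrier beyond mean field}\label{sec:barrier}

\subsection{The lower bound}

\begin{theorem}[Exponential lower bound]\label{thm:lower}
For each $\eps\in(0,\frac12]$ there are $c,d_0>0$ such that the following holds for $d\ge d_0$. Let $\cK$ be a polyhedral set of size at most $e^{cd}$ which consists either of optimal maps from a non-degenerate Gaussian $\rho$, or of increasing triangular maps in $L^2(\rho;\R^d)$ with $\rho=\gamma$. Then there is a target $\pi$ satisfying~\ref{wc} with
\[
\inf_{T\in\cK}\kl{T_\sharp\rho}{\pi}\ \ge\ (1-\eps)\,\kl{\gamma}{\pi}\ \ge\ cd .
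\]
If $\cK$ consists of optimal maps from $\gamma$, then also $\inf_{T\in\cK}W_2^2(T_\sharp\gamma,\pi)\ge cd$.
\end{theorem}

Since $\gamma$ is a product measure, $\kl{\gamma}{\pi}$ is at least the mean-field error. The constants do not depend on the covariance of $\rho$.

In the hard target, $\Omega(d)$ of the coordinates $x_i$ have a conditional scale that decreases with $|\ip{u_i,y}|$. Here $y$ is another block of coordinates and $u_i$ is a random direction. For a monotone map, the conditional scale is a non-negative function of $y$ that depends linearly on the map. The next lemma says that a small polyhedral set of non-negative functions contains no function that decreases in this way. Let $H(t)=t^2-1$.

\begin{lemma}[One-sided correlation bound]\label{lem:onesided}
Let $0<\eta\le\frac12$ and let $m$ be large in terms of $\eta$. Let $\mathcal S$ be a polyhedral set of non-negative functions in $L^2(\cN(0,I_m))$, of size $N\le e^{\eta^2m/2}-1$. If $u$ is uniform on the unit sphere, then with probability at least $1-e^{-\eta m/5}$,
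\[
\ip{s,\,H(\ip{u,\cdot})}\ \ge\ -10\eta\,\|s\|\qquad\text{for all }s\in\mathcal S .
\]
\end{lemma}

\subsection{A matching construction}

\begin{theorem}[Exponential size suffices]\label{thm:upper}
For each $\delta\in(0,1)$ there is $C>0$ such that, for every $d$, there is a polyhedral set $\cK$ of optimal maps from $\gamma$, of size at most $e^{Cd}$, with
\[
\inf_{T\in\cK}W_2^2(T_\sharp\gamma,\pi)\le\delta d\qquad\text{for every $\tfrac12$-strongly log-concave $\pi$.}
\]
\end{theorem}

Thus, for small fixed $\delta$ and $\rho=\gamma$, the smallest set of optimal maps that achieves $W_2^2\le\delta d$ on all of~\ref{wc} has size $e^{\Theta(d)}$. Imposing convexity on a unit-scale net of the ball of radius $\sqrt d$ would take $d^{\Omega(d)}$ inequalities. We avoid this by writing the Hessian bound as membership in a zonoid, which can be sparsified.

\subsection{Gaussian targets do not suffice}

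Optimal maps approach triangular maps as the cost becomes anisotropic \citep{CGS}. Making the reference anisotropic has the same effect, and for linear maps it turns positive definiteness into diagonal dominance.

\begin{proposition}\label{prop:aniso}
Let $\kappa\ge1$ and $\rho=\cN(0,\Sigma^2)$, where $\Sigma=\diag((25\kappa)^{-i})_{i\le d}$. There is a cone generated by $d^2$ linear optimal maps that contains the optimal map from $\rho$ to every centered Gaussian of condition number at most $\kappa$.
\end{proposition}

\section{The trade-off between size and accuracy}\label{sec:law}

In this section $\rho=\gamma$, the integer $p\ge2$ is fixed, and all constants may depend on $p$.

\subsection{Targets with interactions of order \texorpdfstring{$p$}{p}}

Let $I$ range over the tuples $i_1<\dots<i_p$ in $[d]$, write $x_I=x_{i_1}\cdots x_{i_p}$, and let $G=(G_I)$ have independent standard Gaussian entries. Define
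\[
f_G(x)=\sum_IG_Ix_I,\qquad W_G(x)=\beta\,d^{-(p-1)/2}\,\chi(|x|^2/d)\,f_G(x),
\]
and $\pi_G\propto\exp(-\frac12|x|^2-W_G)$. Here $\beta>0$ is a small constant, and $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $p=2$ we take $\chi\equiv1$, so that $\pi_G$ is Gaussian. Set
\[
\gain(\cK)=\kl{\gamma}{\pi_G}-\inf_{T\in\cK}\kl{T_\sharp\gamma}{\pi_G}.
\]

\begin{theorem}[Size versus gain]\label{thm:law}
With probability tending to one as $d\to\infty$, the target $\pi_G$ satisfies~\ref{wc}, its mean-field approximation is $\gamma$, and $\kl{\gamma}{\pi_G}\asymp d$. Moreover, the following hold for large $d$.
\begin{enumerate}
\item For every fixed polyhedral set $\cK$ of optimal maps of size $N\ge d$, with probability at least $0.9$,
\[
\gain(\cK)\lesssim d\,\Bigl(\frac{\log N}{d}\Bigr)^{(p-1)/2}(\log\log N)^{p+1}.
\]
\item For $d^{2p}\le N\le e^d$, there is a polyhedral set $\cK$ of optimal maps of size $N$ such that, with probability at least $0.9$,
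\[
\gain(\cK)\gtrsim d\,\Bigl(\frac{\log N}{d}\Bigr)^{(p-1)/2}.
\]
\end{enumerate}
\end{theorem}

For instance, if $N=\exp(d^{1-a})$ with $0<a<1$ and $p>1+2/a$, the gain is $o(1)$ nats out of $\Theta(d)$.

The first part follows from a bound on the Gaussian width of the Hermite coefficients of order $p$. For $T=\nabla\psi$, let $\widehat T_I=\E[\psi(X)X_I]=\E[T_{i_1}(X)X_{i_2}\cdots X_{i_p}]$.

\begin{proposition}[Width bound]\label{prop:width}
If $\cK$ is a polyhedral set of optimal maps from $\gamma$ of size $N\ge\max(d,16)$, then
\[
\E\sup_{T\in\cK\cup\{0\},\ \|T\|\le1}\ip{G,\widehat T}\ \lesssim\ \sqrt d\,(\log N)^{(p-1)/2}(\log\log N)^{p+1}.
\]
\end{proposition}

\subsection{Positivity along the heat flow}

To prove Proposition~\ref{prop:width}, we need a linear functional that is non-negative on each product $a_r\otimes b_r$ in the factorization and that detects correlation with $G$.

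Let $P_tf(x)=\E f(x+\sqrt t\,\xi)$ be the heat semigroup, in any dimension. Write $f\in\cL(\Lambda,B)$ if $f=e^{u+w}$, where $u$ is $\Lambda$-Lipschitz and $w$ is Borel with $0\le w\le B$. For a set $J$ of coordinates, let $\partial^J=\prod_{j\in J}\partial_j$.

\begin{proposition}[Positivity]\label{prop:positive}
On functions of $(g,y)$, let $\sD=\sum_I\partial_{g_I}\partial_y^{J(I)}$, where the $J(I)$ are distinct sets of $p$ coordinates of $y$. There is an absolute constant $C$ such that, for every integer $n\ge2$ and all $a,b\in\cL(1,n)$,
\[
(1-\theta\sD)^nP_1(a\otimes b)\ge0,\qquad\text{where }\theta=(C\sqrt n\log n)^{-(p+1)} .
\]
\end{proposition}

A single factor $1-\theta\sD$ is controlled by hypercontractivity, which is essentially the argument of \citet{Fawzi}. We are able to apply $n$ factors, and this saves the factor $n\asymp\log N$. The reason is that, by Grothendieck's inequality, one factor turns a product of positive functions into an \emph{average} of such products. Running the heat flow for time $1/(2n)$ then restores enough regularity to repeat the step.

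\section{Conclusion}

Polyhedral sets of polynomial size solve mean-field VI. With a Gaussian reference, removing any fixed fraction of the mean-field error on every well-conditioned target takes exponential size.

Several questions remain. We do not know whether the powers of $\log\log N$ in Theorem~\ref{thm:law} are needed. Theorem~\ref{thm:upper} is proved only for the Wasserstein distance and the standard reference. Finally, our lower bounds do not cover non-Gaussian references, sets adapted to the target, or sets defined by semidefinite constraints, such as gradients of sum-of-squares-convex polynomials.

\appendix

\section{Proofs for Section~\ref{sec:background}}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Let $a_0=1$ and let $a_1,\dots,a_N$ be the slacks of the inequalities. By Farkas' lemma, an affine function that is non-negative on $K$ agrees on $K$ with a non-negative combination of the $a_r$. Choosing the coefficient vector of least norm makes it Borel in $y$. For the last claim, remove the null sets that correspond to a countable dense subset of $K$.
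\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
We have
\begin{align}\label{eq:split}
\kl{T_\sharp\gamma}{\pi}-\Delta=\kl{T_\sharp\gamma}{\gamma}+\E[W(T(X))-W(X)],
\end{align}
and the last expectation is within $\frac14\|T-\id\|^2$ of $\ip{\nabla W,T-\id}$.

(i) This is the transport proof of Talagrand's inequality \citep{Tal96}. We may assume that $T_\sharp\gamma$ has a density. The change of variables formula then holds with almost-everywhere derivatives, both for gradients of convex functions \citep{McCann} and for increasing triangular maps \citep{BKM}. The Jacobian determinant is at most $\prod_i\partial_iT_i$, by Hadamard's inequality in the first case and with equality in the second. As $T_i$ is non-decreasing in $x_i$,
\[
\E\log\partial_iT_i\le\E\,\partial_iT_i-1\le\E[X_iT_i]-1 .
\]
Hence $\kl{T_\sharp\gamma}{\gamma}\ge\frac12\|T\|^2-\frac d2-\ip{\id,T}+d=\frac12\|T-\id\|^2$. Substitute this in~\eqref{eq:split}.

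(ii) Since $-z-\log(1-z)\le z^2$ for $|z|\le\frac12$,
\begin{align*}
\kl{T_\sharp\gamma}{\gamma}&=\tfrac{s^2}2\|\nabla W\|^2+\E\bigl[-s\tr\nabla^2W-\log\det(I-s\nabla^2W)\bigr]\\
&\le\tfrac{s^2}2\|\nabla W\|^2+s^2\|\nabla^2W\|^2 .
\end{align*}
Substitute this in~\eqref{eq:split}.

(iii) For the lower bound, optimize (ii) over $s$. For the upper bound, apply (i) to the optimal map from $\gamma$ to $\pi$, and use $\Phi\ge-\|\nabla W\|^2$.
\end{proof}

\section{Proofs for Section~\ref{sec:barrier}}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
Let $Y\sim\cN(0,I_m)$ and $k=\eta^2m$. By Lemma~\ref{lem:factor}, each $s\in\mathcal S$ is a non-negative combination $\sum_ra_rb_r$ of at most $N+1\le e^{k/2}$ fixed non-negative functions. After discarding the terms that always vanish, we have $b_r\in L^2$, and we may normalize so that $\E b_r=1$. Then
\[
\sum_ra_r=\E s\le\|s\|,\qquad a_r\|b_r\|\le\|s\| .
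\]
Since $H\ge-1$, the terms with $\|b_r\|>e^k$ contribute at least $-e^{-k/2}\|s\|\ge-\eta\|s\|$ to $\ip{s,H(\ip{u,\cdot})}$.

Now suppose that $\|b_r\|\le e^k$. Let $c_1,\dots,c_m$ be the eigenvalues of $C_r=\E[b_r(Y)YY^\top]$. Centered Gaussians maximize entropy for given second moments, so
\[
\tfrac14\sum_j(1-c_j)_+^2\le\tfrac12\sum_j(c_j-1-\log c_j)\le\E[b_r\log b_r]\le\log\|b_r\|^2\le2k .
\]
Thus $B_r=(I-C_r)_+$ satisfies $B_r\preceq I$ and $\tr B_r\le\sqrt{8km}\le4\eta m$. The function $u\mapsto|B_r^{1/2}u|$ is $1$-Lipschitz on the sphere, with mean at most $2\sqrt\eta$. By concentration of measure, it exceeds $3\sqrt\eta$ with probability at most $e^{-(m-1)\eta/2}$. Outside this event,
\[
\ip{b_r,H(\ip{u,\cdot})}=u^\top(C_r-I)u\ge-u^\top B_ru\ge-9\eta .
\]
Sum over $r$. The total failure probability is at most $e^{\eta^2m/2-(m-1)\eta/2}\le e^{-\eta m/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
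\textbf{Standardization.} In the case of optimal maps, write $\rho=\cN(\mu,O\Sigma^2O^\top)$ with $O$ orthogonal, $\Sigma=\diag(\sigma_i)$, and $\sigma_1\ge\dots\ge\sigma_d>0$. Replace each $\nabla\varphi\in\cK$ by
\[
T(x)=O^\top\nabla\varphi(\mu+O\Sigma x)=\Sigma^{-1}\nabla\psi(x),\qquad\psi(x)=\varphi(\mu+O\Sigma x).
\]
This operation is linear, and $T_\sharp\gamma$ is the image of $(\nabla\varphi)_\sharp\rho$ under $O^\top$. Rotations preserve both~\ref{wc} and $\gamma$. So in both cases of the theorem we may assume that the reference is $\gamma$ and that the maps are admissible.

\textbf{Constants.} On $\R^2$, the function $g_0(s,t)=H(s)H(t)$ has $\|\nabla g_0\|^2=16$ and $\|\nabla^2g_0\|^2=48$. Let $\zeta=\sqrt\eps/10$, and fix $g\in C_c^\infty(\R^2)$ with $\|\nabla(g-g_0)\|\le\zeta$ and $\|\nabla^2(g-g_0)\|\le\zeta$. Define $\beta$ by $\beta\sup\|\nabla^2g\|_{\op}=\frac12$. Then fix $\eta\le\min(\zeta/43,\ \eps\beta/400)$ with $1/\eta$ an integer. All of these depend only on $\eps$.

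\textbf{Two blocks of coordinates.} Let $h=\lfloor d/2\rfloor$ and $m=\lceil\eta h\rceil$, and let $\mathsf Z$ be any set of $m$ indices larger than $h$. The ratios $\sigma_h/\sigma_j$, $j\le h$, lie in $(0,1]$. So there is a set $\mathsf Y\subseteq[h]$ of $m$ indices on which they lie in one interval of length $\eta$. For $i\in\mathsf Z$ we have $\sigma_i\le\sigma_h$, and therefore the matrix $R_i=\diag(\sigma_i/\sigma_j)_{j\in\mathsf Y}$ satisfies
\begin{align}\label{eq:R}
\|R_i-r_iI\|_{\op}\le\eta\qquad\text{for some }r_i\in[0,1].
\end{align}
In the triangular case, take $\mathsf Y=[m]$ and $R_i=0$, $r_i=0$.

\textbf{The target.} Write $y=x_{\mathsf Y}$ and $Y=X_{\mathsf Y}$. For an orthonormal basis $(u_i)_{i\in\mathsf Z}$ of $\R^m$, to be chosen below, set
\[
W(x)=\beta\sum_{i\in\mathsf Z}g(x_i,\ip{u_i,y}),\qquad U(x)=\sum_{i\in\mathsf Z}g_0(x_i,\ip{u_i,y}).
\]
The $2m$ linear forms that appear here are orthonormal. Hence~\ref{wc} holds, and
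\[
\|\nabla W-\beta\nabla U\|\le\zeta\beta\sqrt m,\qquad 9\beta^2m\le\|\nabla W\|^2\le25\beta^2m,\qquad\|\nabla^2W\|^2\le63\beta^2m .
\]
Lemma~\ref{lem:linear}(iii) gives $\Delta\ge\beta^2m/5$.

\textbf{The correlation with $\nabla U$.} For $T\in\cK$ and $i\in\mathsf Z$, define
\[
s_i(y)=\E[X_iT_i(X)\mid Y=y],\qquad M_i=\E[s_i(Y)(YY^\top-I)],\qquad \delta_i=\|T_i-x_i\| .
\]
The function $s_i$ is linear in $T$. It is non-negative because $T_i$ is non-decreasing in $x_i$. By Cauchy--Schwarz, $\|s_i\|\le\|T_i\|\le1+\delta_i$. For symmetric $S$ we have $\ip{M_i,S}=\E[(T_i-X_i)X_i(Y^\top SY-\tr S)]$, so $\|M_i\|_{\rm F}\le\sqrt2\,\delta_i$.

We claim that $\E[H(X_i)\,T_{\mathsf Y}(X)Y^\top]=R_iM_i$. For triangular maps both sides vanish, since $T_{\mathsf Y}$ does not depend on $x_i$. Otherwise, for $j,l\in\mathsf Y$, two Gaussian integrations by parts give
\[
\E[\partial_j\psi\,H(X_i)X_l]=\E[\psi\,H(X_i)(X_jX_l-\mathbf 1_{j=l})]=\E[\partial_i\psi\,X_i(X_jX_l-\mathbf 1_{j=l})],
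\]
and the claim follows from $\partial_j\psi=\sigma_jT_j$ and $\partial_i\psi=\sigma_iT_i$. Consequently,
\begin{align}\label{eq:corr}
\ip{\nabla U,T}=2\sum_{i\in\mathsf Z}u_i^\top(I+R_i)M_iu_i .
\end{align}
Also $\ip{\nabla U,\id}=0$, because $H$ has Gaussian mean zero.

\textbf{Choice of the basis.} Take $c$ small enough that $e^{cd}\le e^{\eta^2m/2}-1$ for large $d$, and draw the basis from the Haar measure. For each $i$, the functions $s_i$ form a polyhedral set of the same size as $\cK$. By Lemma~\ref{lem:onesided} and a union bound over $i$, there is a basis for which
\[
u_i^\top M_iu_i\ge-10\eta(1+\delta_i)\qquad\text{for all }i\in\mathsf Z\text{ and all }T\in\cK .
\]
Let $\delta=\|T-\id\|$, so that $\sum_i\delta_i\le\sqrt m\,\delta$. By~\eqref{eq:R} and~\eqref{eq:corr}, we get $\ip{\nabla U,T-\id}\ge-40\eta m-43\eta\sqrt m\,\delta$. Therefore
\begin{align*}
\Phi(T)&\ge-40\eta\beta m-(43\eta+\zeta)\beta\sqrt m\,\delta+\tfrac14\delta^2\\
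&\ge-40\eta\beta m-4\zeta^2\beta^2m\ \ge\ -\tfrac{\eps}{5}\beta^2m\ \ge\ -\eps\Delta .
\end{align*}
Lemma~\ref{lem:linear}(i) now gives the KL bound, after decreasing $c$.

\textbf{The Wasserstein bound.} Let $\cK$ consist of optimal maps from $\gamma$, and let $T^\pi=\nabla\varphi$ be the optimal map to $\pi$. Lemma~\ref{lem:linear}(i) gives $\Phi(T^\pi)\le-\Delta$. Since $\Phi(T)=\frac14\|T-\id+2\nabla W\|^2-\|\nabla W\|^2$, it follows that $\|T^\pi-\id+2\nabla W\|\le2\|\nabla W\|$. For $T\in\cK$ we obtain
\[
\tfrac1{10}\beta^2m\le\Phi(T)-\Phi(T^\pi)\le5\beta\sqrt m\,\|T-T^\pi\|+\tfrac14\|T-T^\pi\|^2,
\]
so $\|T-T^\pi\|\ge\beta\sqrt m/60$.

We pass from maps to measures by the stability argument of Ambrosio \citep[see][]{Gigli}. Let $w=W_2(T_\sharp\gamma,\pi)$, and couple $X$ with $Z\sim\pi$ so that $\E|T(X)-Z|^2=w^2$. The maximal correlation with $\gamma$ is $\sqrt d$-Lipschitz in $W_2$, so
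\[
\E\ip{X,Z}\ge\ip{\id,T}-\sqrt d\,w\ge\ip{\id,T^\pi}-2\sqrt d\,w .
\]
By the contraction theorem of \citet{Caffarelli}, the optimal map from $\gamma$ to a $\frac12$-strongly log-concave measure is $\sqrt2$-Lipschitz. Hence
\[
\varphi(x)+\varphi^*(z)-\ip{x,z}\ge|z-T^\pi(x)|^2/(2\sqrt2).
\]
Taking expectations and using $\E\varphi(X)+\E\varphi^*(Z)=\ip{\id,T^\pi}$ gives $\E|Z-T^\pi(X)|^2\le6\sqrt d\,w$. Thus $\|T-T^\pi\|\le w+(6\sqrt d\,w)^{1/2}$, which forces $w^2\ge cd$ after decreasing $c$ again.
\end{proof}

\subsection{The constructions}

A \emph{zonoid} is a set $Z=\{\int hF\mid |h|\le1\}$, where $F$ is integrable with values in a space of dimension $D\ge2$. We use the theorem of \citet{Tal90}: for $0<\eta<1$, there is a sum $Z'$ of $O(\eta^{-2}D\log D)$ centered segments with $Z\subseteq Z'\subseteq(1+\eta)Z$. A sum of $M$ segments is a polyhedral set of size $2M$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
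Fix a small $\eta\in(0,1)$.

\textbf{Cutoff.} Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ for $|x|\le\sqrt d/\eta$, and supported in a ball $B$ of radius $R=O_\eta(\sqrt d)$ about the origin, with
\[
|x|\,|\nabla\chi(x)|\le\eta/4,\qquad|x|^2\,\|\nabla^2\chi(x)\|_{\op}\le\eta .
\]
A slowly varying function of $\log(|x|/\sqrt d)$ has these properties. If $f(0)=0$ and $\nabla f(0)=0$, the product rule gives
\begin{align}\label{eq:cutoff}
\sup\|\nabla^2(\chi f)\|_{\op}\le(1+\eta)\sup_B\|\nabla^2f\|_{\op}.
\end{align}

\textbf{A polynomial kernel.} Let $k$ be the probability density proportional to $(1-|z|^2/4R^2)_+^n$, where $n=\lceil2R^2/\eta^2\rceil=O_\eta(d)$. Its second moment is $4R^2d/(d+2n+2)\le\eta^2d$. If $h$ is supported in $B$, then $k*h$ agrees on $B$ with an element of the space $E$ of polynomials of degree at most $2n$. Moreover, $\dim E\le2^{2n+d}$. Apply Talagrand's theorem to the zonoid
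\[
Z=\{(k*h)|_B\mid |h|\le\mathbf 1_B\}\subseteq E .
\]
Every element of the resulting set $Z'$ is bounded by $1+\eta$ on $B$.

\textbf{The polyhedral set.} Let $\mathcal V$ be a net of the unit sphere, of cardinality $e^{O_\eta(d)}$, such that $\|A\|_{\op}\le(1+\eta)\max_{v\in\mathcal V}|v^\top Av|$ for all symmetric $A$. Let $\cK$ consist of the maps
\[
T=(1+\eta)^4\,\id+b+\nabla(\chi q),
\]
where $b\in\R^d$, $q\in E$, $q(0)=0$, $\nabla q(0)=0$, and $\partial_v^2q\in(1+\eta)Z'$ for all $v\in\mathcal V$. This set has size $e^{O_\eta(d)}$. The constraints give $\|\nabla^2q\|_{\op}\le(1+\eta)^3$ on $B$, so by~\eqref{eq:cutoff} every $T\in\cK$ is an optimal map.

\textbf{Approximation.} By the contraction theorem, $T^\pi=\id+b+\nabla f$, where $f(0)=0$, $\nabla f(0)=0$, and $\nabla f$ is $1$-Lipschitz. Let $q$ be the polynomial $(k*(\chi f))|_B$ minus its affine Taylor part at $0$. By~\eqref{eq:cutoff}, $\partial_v^2q=k*\partial_v^2(\chi f)\in(1+\eta)Z$. Hence $b$ and $q$ define a map $T\in\cK$.

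Convolution with $k$ changes $\nabla(\chi f)$ by at most $2\eta\sqrt d$ at every point, including the origin. So $|\nabla(\chi q)-\nabla f|\le4\eta\sqrt d$ when $|x|\le\sqrt d/\eta$. Elsewhere this difference is $O(|x|)$, and $\E[|X|^2\mathbf 1_{|X|>\sqrt d/\eta}]\le3\eta^2d$. Therefore $W_2(T_\sharp\gamma,\pi)\le\|T-T^\pi\|=O(\eta\sqrt d)$, with an absolute constant. Take $\eta$ to be a small multiple of $\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aniso}]
Let $t=1/(5\sqrt\kappa)$, so that $\Sigma=\diag(t^{2i})$. By scaling, we may assume that the target covariance $C$ satisfies $I\preceq C\preceq\kappa I$. The optimal map is the matrix $A\succ0$ with $A\Sigma^2A=C$. The singular values of $B=A\Sigma$ lie in $[1,\sqrt\kappa]$, and in particular $|B_{ij}|\le\sqrt\kappa$.

By the symmetry of $A$, we have $B_{ij}=t^{2(j-i)}B_{ji}$. So the strictly upper triangular part of $B$ has operator norm at most $\sqrt\kappa\,t^2/(1-t^2)\le\frac12$. The lower triangular part therefore has singular values at least $\frac12$. Its eigenvalues are the positive numbers $B_{ii}$, so $B_{ii}\ge\frac12$.

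The symmetric matrix $A'=\Sigma^{1/2}A\Sigma^{1/2}$ has $A'_{ii}=B_{ii}$ and $|A'_{ij}|\le\sqrt\kappa\,t^{|i-j|}$. Its absolute off-diagonal row sums are at most $2\sqrt\kappa\,t/(1-t)\le\frac12$. Being diagonally dominant, $A'$ is a non-negative combination of the $d^2$ matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$, $i<j$. Multiplying these on both sides by $\Sigma^{-1/2}$ gives the generators.
\end{proof}

\section{Proofs for Section~\ref{sec:law}}

\subsection{Positivity}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $f\in\cL(\Lambda,B)$ and $t>0$. Then $P_tf\in\cL(\Lambda+\sqrt{2B/t},\,0)$, and for every $l\ge1$,
\[
\Bigl(\sum_{|J|=l}(\partial^JP_tf)^2\Bigr)^{1/2}\le e\,\Bigl(2\Lambda^2+\frac{2+2B}{t}\Bigr)^{l/2}P_tf .
\]
\end{lemma}

\begin{proof}
Fix $x$ and let $h(\xi)=f(x+\sqrt t\,\xi)/P_tf(x)$. Then $\E h=1$ and
\[
\partial^JP_tf(x)/P_tf(x)=t^{-|J|/2}\,\E[h\,\xi_J],\qquad\xi_J=\textstyle\prod_{j\in J}\xi_j .
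\]
By Jensen's inequality and a Gaussian shift, for every vector $z$,
\[
\ip{z,\E[h\xi]}\le\log\E[he^{\ip{z,\xi}}]=\frac{|z|^2}2+\log\frac{P_tf(x+\sqrt tz)}{P_tf(x)}\le\frac{|z|^2}2+\sqrt t\,\Lambda|z|+B .
\]
Optimizing over $z$ gives $|\E[h\xi]|\le\sqrt t\,\Lambda+\sqrt{2B}$, which is the first claim.

Gaussian concentration gives $\E h^2\le e^{2B+2t\Lambda^2}$. Let $q=2+2B+2t\Lambda^2$, with conjugate exponent $q'$. Interpolation between $L^1$ and $L^2$ gives $\|h\|_{L^{q'}}\le(\E h^2)^{1/q}\le e$. If $Q=\sum_{|J|=l}c_J\xi_J$ with $\sum c_J^2=1$, hypercontractivity gives $\|Q\|_{L^q}\le q^{l/2}$. So $\E[hQ]\le e\,q^{l/2}$, which is the second claim.
\end{proof}

Applied at every step, Lemma~\ref{lem:smooth} would let the Lipschitz constant grow linearly in the number of steps. Grouping the steps dyadically makes the growth logarithmic. A similar logarithmic bound is known for the velocities of action minimizers in a bounded time-dependent potential \citep{KKS}.

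\begin{lemma}[Repeated perturbation]\label{lem:dyadic}
Let $n\ge2$, $\tau=1/(2n)$, and $f_0\in\cL(3\sqrt n,0)$. Let $f_{j+1}=\omega_j\,P_\tau f_j$, where the $\omega_j$ are Borel functions with values in $[\frac12,\frac32]$. Then $f_j\in\cL(6\sqrt n\log_2n,\ \log3)$ for all $j\le n$.
\end{lemma}

\begin{proof}
Since $P_\tau$ preserves order, $f_{i+r}/P_{r\tau}f_i$ takes values in $[2^{-r},(3/2)^r]$. By Lemma~\ref{lem:smooth},
\begin{align}\label{eq:block}
f_i\in\cL(\Lambda,B)\quad\Longrightarrow\quad f_{i+r}\in\cL\bigl(\Lambda+\sqrt{2B/(r\tau)},\ r\log3\bigr).
\end{align}
Let $j\ge1$ and $s=\lfloor\log_2j\rfloor$. Split the $j$ steps into consecutive groups of lengths
\[
j-2^s+1,\quad 2^{s-1},\quad\dots,\quad2,\quad1 ,
\]
with only the first group present if $s=0$. Each length is at most twice the next, and the last is $1$. Apply~\eqref{eq:block} to the groups in order. The first does not increase $\Lambda$, since $B=0$. Each of the other $s$ groups increases it by at most $\sqrt{4\log3/\tau}\le3\sqrt n$.
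\end{proof}

The next lemma restates the proof of Grothendieck's inequality by \citet{Krivine}.

\begin{lemma}[Rounding]\label{lem:krivine}
On the unit ball of a Euclidean space, there are jointly measurable random functions $\omega,\omega'$ with values in $[\frac12,\frac32]$ such that $\E[\omega(z)\,\omega'(z')]=1+\frac18\ip{z,z'}$ for all $z,z'$.
\end{lemma}

\begin{proof}
In this proof, $\pi$ denotes the number. Let $c_j=(\pi/4)^{2j+1}/(2j+1)!$, and set
\[
S(z)=\bigoplus_{j\ge0}\sqrt{c_j}\,z^{\otimes(2j+1)},\qquad S'(z)=\bigoplus_{j\ge0}(-1)^j\sqrt{c_j}\,z^{\otimes(2j+1)} .
\]
The squared norms are at most $\sinh(\pi/4)<1$. Complete $S$ and $S'$ to unit vectors using two new orthogonal directions. Then $\ip{S(z),S'(z')}=\sin(\frac\pi4\ip{z,z'})$. Let $\epsilon(z)$ and $\epsilon'(z')$ be the signs of an isonormal Gaussian process at $S(z)$ and $S'(z')$. They are centered, and
\[
\E[\epsilon(z)\epsilon'(z')]=\tfrac2\pi\arcsin\ip{S(z),S'(z')}=\tfrac12\ip{z,z'}.
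\]
Take $\omega=1+\epsilon/2$ and $\omega'=1+\epsilon'/2$. Realizing the process as a series in a fixed orthonormal basis gives joint measurability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Let $\tau=1/(2n)$, $a_0=P_{1/2}a$, and $b_0=P_{1/2}b$. By Lemma~\ref{lem:smooth}, $a_0,b_0\in\cL(3\sqrt n,0)$. We construct random sequences $(a_j)$ and $(b_j)$, each of the form in Lemma~\ref{lem:dyadic}, such that
\begin{align}\label{eq:induct}
(1-\theta\sD)^jP_{j\tau}(a_0\otimes b_0)=\E[a_j\otimes b_j].
\end{align}
The case $j=n$ proves the proposition.

Suppose that~\eqref{eq:induct} holds for some $j<n$, and write $\bar a=P_\tau a_j$ and $\bar b=P_\tau b_j$. By Lemmas~\ref{lem:smooth} and~\ref{lem:dyadic}, there is $L=C'\sqrt n\log n$, with $C'$ absolute, such that the vectors
\[
z(g)=-\frac{\nabla\bar a(g)}{L\,\bar a(g)},\qquad z'(y)=\Bigl(\frac{\partial^{J(I)}\bar b(y)}{L^p\,\bar b(y)}\Bigr)_I
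\]
lie in the unit ball. With $C=8C'$, the number $\vartheta=8\theta L^{p+1}$ is at most $1$. Using a fresh copy of $(\omega,\omega')$ from Lemma~\ref{lem:krivine},
\begin{align*}
(1-\theta\sD)(\bar a\otimes\bar b)(g,y)&=\bar a(g)\,\bar b(y)\,\bigl(1+\tfrac18\ip{\vartheta z(g),z'(y)}\bigr)\\
&=\E_{\omega,\omega'}\bigl[\omega(\vartheta z(g))\,\bar a(g)\cdot\omega'(z'(y))\,\bar b(y)\bigr].
\end{align*}
Set $a_{j+1}=\omega(\vartheta z)\,\bar a$ and $b_{j+1}=\omega'(z')\,\bar b$. Applying $(1-\theta\sD)P_\tau$ to~\eqref{eq:induct} gives the case $j+1$. This operator is convolution with a polynomial times a Gaussian, and $a_j,b_j$ obey deterministic exponential growth bounds, so it commutes with the expectation.
\end{proof}

\subsection{The width bound}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
By separability and monotone convergence, it suffices to bound the maximum over a finite subset of $\{T\in\cK\mid\|T\|\le1\}\cup\{0\}$ that contains $0$. Let $T^g$ be a maximizer of $\ip{g,\widehat T}$ in this subset, chosen measurably in $g$.

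\textbf{A non-negative function.} For $T=\nabla\psi$ and $\xi\sim\gamma$, let
\[
A^T(x)=\E\bigl[T\bigl((x+\xi)/\sqrt2\bigr)\,\xi^\top\bigr].
\]
This matrix is linear in $T$. It is positive semidefinite, being the Hessian of the convex function $\sqrt2\,\E\psi((x+\xi)/\sqrt2)$. Bessel's inequality gives $\|A^T\|\le\|T\|$. Conditioning on $(X+\xi)/\sqrt2$ gives
\begin{align}\label{eq:coef}
\E[A^T_{i_1i_2}(X)X_{i_3}\cdots X_{i_p}]=2^{-(p-1)/2}\,\widehat T_I .
\end{align}
Write $A^g=A^{T^g}$. By Lemma~\ref{lem:factor}, with all $a_r(g)=0$ when $T^g=0$,
\[
v^\top A^g(x)\,v=\sum_{r=0}^Na_r(g)\,b_r(x,v)\qquad(x,v\in\R^d).
\]
Each $a_r$ takes finitely many values. Discard those that vanish identically, and normalize the others so that $\max a_r=1$. Then $b_r(x,v)\le v^\top A_r(x)v$, where $A_r$ is one of the $A^g$.

\textbf{Truncation.} Let $L=N^{2p+2}$ and $\Omega=\{x\mid\max_r\|A_r(x)\|_{\rm F}\le L\}$. By Chebyshev's inequality, $\gamma(\Omega^{\rm c})\le(N+1)/L^2\le N^{-4p}$. Define
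\[
\tilde a_r=a_r+L^{-1},\qquad\tilde b_r=\mathbf 1_\Omega(x)\,b_r+L^{-1}(1+|v|^2).
\]
The function $\log(1+|v|^2)$ is $1$-Lipschitz, and $\tilde b_r/(1+|v|^2)\in[L^{-1},L+L^{-1}]$. So $\tilde a_r,\tilde b_r\in\cL(1,n)$ with $n=\lceil\log(1+L^2)\rceil\asymp\log N$. The function $F=\sum_r\tilde a_r\otimes\tilde b_r$ equals
\begin{align}\label{eq:F}
F=\mathbf 1_\Omega(x)\,v^\top A^g(x)\,v+L^{-1}(1+|v|^2)\sum_ra_r(g)+L^{-1}\sum_r\tilde b_r(x,v).
\end{align}

\textbf{Applying positivity.} Take $y=(x,v)$ and
\[
\sD=\sum_I\partial_{g_I}\,\partial_{v_{i_1}}\partial_{v_{i_2}}\,\partial_{x_{i_3}}\cdots\partial_{x_{i_p}} .
\]
The operator $\sD P_1$ annihilates the second term of~\eqref{eq:F}, because $i_1\ne i_2$. It annihilates the third, which does not depend on $g$. The first term is quadratic in $v$, so $\sD^2P_1F=0$. Proposition~\ref{prop:positive}, summed over $r$, therefore gives
\begin{align}\label{eq:key}
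0\le(1-\theta\sD)^nP_1F(0)=P_1F(0)-n\theta\,\sD P_1F(0).
\end{align}

Since $\E\tr A^g(X)\le\sqrt d$ for every $g$, and $L\ge N^6$ with $N\ge\max(d,16)$, we have $P_1F(0)\le2\sqrt d$. Next,
\[
\sD P_1F(0)=2\sum_I\E\bigl[G_I\,\mathbf 1_\Omega(X)\,A^G_{i_1i_2}(X)\,X_{i_3}\cdots X_{i_p}\bigr].
\]
By H\"older's inequality in $X$, removing $\mathbf 1_\Omega$ changes each term by $O(\gamma(\Omega^{\rm c})^{1/4})=O(N^{-p})$. There are at most $N^p$ terms, so by~\eqref{eq:coef},
\[
\sD P_1F(0)\ge2^{(3-p)/2}\,\E\ip{G,\widehat{T^G}}-O(1).
\]
Substitute this in~\eqref{eq:key}, and use $1/(n\theta)\lesssim n^{(p-1)/2}(\log n)^{p+1}$.
\end{proof}

\subsection{Size versus gain}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textbf{Properties of the target.} For an array $S=(S_I)$, write
\[
S(v^1,\dots,v^p)=\sum_IS_I\,v^1_{i_1}\cdots v^p_{i_p},
\]
and let $\|S\|_{\rm inj}$ be the supremum of its absolute value over unit vectors. Restricting each $v^j$ to a $\frac1{2p}$-net loses at most a factor $2$, and in dimension $k$ there is such a net with at most $(5p)^k$ points. For unit vectors, $G(v^1,\dots,v^p)$ is Gaussian with variance at most $1$. A union bound gives $\|G\|_{\rm inj}\le C_0\sqrt d$ with probability $1-o(1)$. Also $|G|^2\asymp d^p$ with probability $1-o(1)$. We work on these two events.

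For $j\le2$, the $j$-th derivative of $f_S$ at $x$ has operator norm $O(\|S\|_{\rm inj}|x|^{p-j})$. Hence $\sup\|\nabla^2W_S\|_{\op}\lesssim\beta\|S\|_{\rm inj}/\sqrt d$, and we fix $\beta$ so that
\begin{align}\label{eq:inj}
\|S\|_{\rm inj}\le C_0\sqrt d\quad\Longrightarrow\quad\sup\|\nabla^2W_S\|_{\op}\le\tfrac12 .
\end{align}
In particular, $\pi_G$ satisfies~\ref{wc}.

The field $e_G=\nabla W_G-\beta d^{-(p-1)/2}\nabla f_G$ vanishes for $|x|^2\le2d$ and is $O(|x|^{p-1})$ elsewhere. So $\|e_G\|\le e^{-\Omega(d)}$. Since $\|\nabla f_G\|^2=p|G|^2$, we get $\|\nabla W_G\|^2\asymp d$. Also $\|\nabla^2W_G\|^2\le d/4$, so Lemma~\ref{lem:linear}(iii) gives $\kl{\gamma}{\pi_G}\asymp d$.

Every monomial $x_I$ is odd in some coordinate other than $x_i$, and the cutoff is even in that coordinate. So $\E[\partial_iW_G\mid X_i]=0$ for each $i$. It follows that $\Phi(T)=\frac14\|T-\id\|^2$ for every coordinate-wise map $T$. By Lemma~\ref{lem:linear}(i), $\gamma$ is the unique best product approximation to $\pi_G$.

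\textbf{Upper bound on the gain.} By Lemma~\ref{lem:linear}(i), $\gain(\cK)\le\sup_{T\in\cK}(-\Phi(T))$. We have $\Phi(T)\ge0$ when $\|T-\id\|\ge4\|\nabla W_G\|$, so only the maps with $\|T\|\le C_1\sqrt d$ matter, for a constant $C_1$. Integration by parts gives $\ip{\nabla f_G,T-\id}=p\ip{G,\widehat T}$. Hence
\[
-\Phi(T)\le p\beta\,d^{-(p-1)/2}\,\ip{-G,\widehat T}+\|e_G\|^2 .
\]
Apply Proposition~\ref{prop:width} to $\cK/(C_1\sqrt d)$ and $-G$, and then Markov's inequality. The exponentially small term is absorbed in the stated bound.

\textbf{The construction.} Since $d^{2p}\le N\le e^d$, there is an integer $1\le k\le d$ with $k\asymp\log N$ and $2(d\,(5p)^k)^p\le N$. Partition $[d]$ into at most $\min(d,2d/k)$ blocks of size at most $k$. Take a $\frac1{2p}$-net of the unit sphere of each block, and let $\mathcal V$ be the union of these nets. The polytope
\[
Q=\bigl\{S\bigm| |S(v^1,\dots,v^p)|\le t\ \text{ for all }v^1,\dots,v^p\in\mathcal V\bigr\},\qquad t=\tfrac12C_0\sqrt d\,(k/2d)^{p/2},
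\]
is defined by at most $N$ inequalities. The norms of the blocks of a unit vector sum to at most $\sqrt{2d/k}$. So every $S\in Q$ has $\|S\|_{\rm inj}\le2t\,(2d/k)^{p/2}=C_0\sqrt d$. By~\eqref{eq:inj},
\[
\cK=\{\id-\nabla W_S\mid S\in Q\}
\]
is a polyhedral set of optimal maps of size $N$.

With probability at least $1-1/N$, all of the values $|G(v^1,\dots,v^p)|$ with $v^j\in\mathcal V$ are at most $2\sqrt{\log N}$. In that case $sG\in Q$ for $s=c\,(\log N/d)^{(p-1)/2}$, provided that the constant $c$ is small. Thus $\id-s\nabla W_G\in\cK$. After decreasing $c$ if necessary, Lemma~\ref{lem:linear}(ii) gives $\gain(\cK)\ge\frac s2\|\nabla W_G\|^2\gtrsim sd$.
\end{proof}

\end{document}
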